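# Acceleration or divergence: a dichotomy for the greedy double-block Bregman–Kaczmarz method on nearly singular linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy double-block nonlinear Bregman–Kaczmarz method, with the Euclidean distance and maximal-residual row selection, on square linear systems with one small singular value. When the sampling bias is small and the step size is below an explicit bound, the sign of a determinant decides mean-square convergence. Near a nondegenerate singular matrix, column sampling improves the rate from order $\kappa^{-2}$ to exactly order $\kappa^{-1}$ on one side, where $\kappa$ is the condition number, and causes divergence on the other. For matrices with Haar singular vectors and singular values $1,\dots,1,1/\kappa$, the method with $\tau$ of the $n$ columns converges in mean square with probability $\Phi\big(n^{3/2}\tau/(\sqrt6\,(n-\tau)\kappa)\big)+o(1)$, where $\Phi$ is the normal distribution function. This holds for $\kappa\gg\sqrt n$, $n^{1/2+\alpha}\le\tau<n$ and step sizes at most $(2-\alpha)\tau/n$, with $\alpha>0$ fixed.

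**Keywords:** Kaczmarz method, column sampling, lower bounds, nearly singular systems, random matrices

## 1. Introduction

Consider the problem
$$\min_x\varphi(x)\quad\text{s.t.}\quad F(x)=0 .$$
Gower, Lorenz and Winkler [2] solved it by Bregman projections onto single linearized equations, and Xiao, Gao and Yin [3] gave a row-block version. The greedy double-block nonlinear Bregman–Kaczmarz (GDBNK) method of Bao, Li, Xing and Li [1] also restricts each update to $\tau$ random columns.

The theorem in [1] gives a contraction factor $1-c$ with $c=O(\sigma_{\min}^2)$. Its hypothesis forces the singular values of all sampled blocks to coincide as $\sigma_{\min}\to0$. The experiments there show fewer iterations than for the row-block method, and the range of $\tau$ is left open. We ask whether column sampling can improve the order of the rate, and on what proportion of systems any convergence theorem can hold.

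Several related effects are known. Razaviyayn et al. [4, Example 2] give a $2\times2$ system on which updates from one uniformly chosen row and column diverge. Omiya, Poirion and Takeda [5, Proposition D.2] show that coordinate Polyak steps admit no uniform one-step distance bound. In expectation, column sampling acts as a mismatched adjoint. Lorenz, Rose and Schöpfer [6] give convergence conditions for a prescribed mismatch with independently sampled rows, and observe numerically that it can help slightly. Dong et al. [7] treat the nonconvergence that a mismatch causes. Rates of order $\kappa^{-1}$ are available with momentum [8]. To our knowledge, neither an improved order from column sampling in GDBNK nor its probability of convergence has been established.

We answer both questions for $F(x)=Ax-d$, with $A$ square and having one small singular value, $\varphi=\frac12\|\cdot\|^2$ and greedy parameter $\theta=1$.

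- **A determinant criterion (Theorem 1).** Under a small-bias assumption and a step-size bound, the sign of a determinant decides mean-square convergence.
- **Acceleration and divergence (Theorem 2).** Near a singular matrix satisfying these conditions and a nondegeneracy condition, systems come in pairs with equal singular values. The rate on one has order $\kappa^{-1}$, against $O(\kappa^{-2})$ with all columns. On the other, for step size $\delta\ne1$, the method diverges almost surely from every point except the solution. Corollary 1 gives such pairs for every $\theta\in(0,1]$ by repeating equations.
- **The range of $\tau$ (Theorem 3).** For the random matrices and parameter ranges in the abstract, the probability of convergence follows a Gaussian law. For $\kappa\gg n^{5/2}$ it tends to $1/2$, even if only one column is omitted per step.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $a_i^T$ are the rows of $A\in\mathbb R^{n\times n}$, $\hat x$ is the solution and $z_k=x_k-\hat x$. The vector $a_J$ agrees with $a$ on $J$ and vanishes elsewhere. The symbol $\mathbb E_J$ averages over all $J\subseteq\{1,\dots,n\}$ of size $\tau$.

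Section 2 contains the method and the lemmas. Section 3 proves the theorems, Section 4 gives examples, and Section 5 concludes.

## 2. The greedy double-block method and its mean direction

**Definition 1.** Put $b_J(a)=a_J/\|a_J\|^2$ and $b(a)=\mathbb E_J\,b_J(a)$. Let $B$ have rows $b(a_i)^T$, and set
$$E=B-A,\qquad \beta=\max_i\|b(a_i)-a_i\|.$$
Let $\sigma\le\nu$ be the two smallest singular values of $A$. Let $u,v$ be unit vectors with $Av=\sigma u$ and $A^Tu=\sigma v$.

**Assumption 1.** No row of $A$ has $\tau$ zero entries, $\nu>0$, and
$$\varepsilon:=\sqrt n\,(\beta+\sigma)/\nu\le1/4 .$$

The bias $\beta$ is compared with $\nu$, so $\sigma$ may be arbitrarily small.

**Lemma 1.** *Under Assumption 1 there are unique $h\perp v$ and $\mu\in\mathbb R$ with $B(v+h)=\mu u$. They satisfy*
$$\|h\|\le\frac{4\|Ev\|}{3\nu}\le\frac13,\qquad \mu=\sigma+u^TE(v+h),\qquad|\mu|\le\frac\nu3. \tag{1}$$
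*Moreover, $\mu=0$ if and only if $\det B=0$. If $\sigma>0$, then $\mu$ has the sign of $\det A\det B$.*

*Proof.* We have $\|E\|\le\sqrt n\beta\le\nu/4$. Let $A_1,B_1:v^\perp\to u^\perp$ be the compressions of $A,B$. Then $\|B_1^{-1}\|\le4/(3\nu)$, and necessarily $h=-B_1^{-1}(I-uu^T)Ev$. This gives (1).

The number $\mu$ is the Schur complement of $B_1$ in $B$, so it vanishes exactly when $\det B$ does. For $\sigma>0$,
$$\det B/\det A=(\mu/\sigma)\det(A_1^{-1}B_1).$$
The last determinant is positive because $\|A_1^{-1}B_1-I\|\le1/4$. ∎

The next three lemmas are used only for Theorem 3. Write
$$\ell=\log n,\qquad q=\tau/n,\qquad\omega=n/\tau-1 .$$

**Lemma 2.** *Fix $\alpha>0$ and let $n^{1/2+\alpha}\le\tau<n$. Suppose that $1-\ell^2/n\le\|a\|^2\le1$, that $\|a\|_\infty\le\ell/\sqrt n$, and that fewer than $\tau/2$ entries of $a$ have modulus below $1/n$. Then $b(a)_j=m_ja_j$, where, uniformly as $n\to\infty$,*
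$$m_j-m_l=-\omega(a_j^2-a_l^2)\big(1+O(\ell^2/\tau)\big),\qquad m_j=1+O(\ell^2/\tau). \tag{2}$$
*Also $\mathbb E_J\|b_J(a)\|^2=(1+o(1))/q$. For every unit vector $v$ with $|\langle a,v\rangle|\le\ell/\sqrt n$,*
$$\mathbb E_J\langle v,b_J(a)\rangle^2=o(1),\qquad\|Db(a)v-v\|=o(1). \tag{3}$$

*Proof.* Put $X=\|a_J\|^2$ and $m_j=\mathbb E_J[\mathbf 1_{j\in J}/X]$. Pairing the sets that contain exactly one of $j\ne l$ gives
$$m_j-m_l=-(a_j^2-a_l^2)\frac{\tau(n-\tau)}{n(n-1)}\,\mathbb E\frac1{(R+a_j^2)(R+a_l^2)} .$$
Here $R$ is the sum of $\tau-1$ squared entries sampled without replacement from the other $n-2$.

Each of $X$, $R+a_j^2$, $R+a_l^2$ is at least $n^{-2}$, has mean $q(1+O(\ell^2/\tau))$, and has variance $O(q^2\ell^2/\tau)$. Each is below $q/2$ with probability at most $e^{-c\tau/\ell^2}$, because Chernoff bounds hold for sampling without replacement [9, Theorem 4]. These events contribute less than any negative power of $n$. Outside them, a second-order Taylor expansion about $q$ applies, and we obtain
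$$\mathbb E\frac1{(R+a_j^2)(R+a_l^2)}=\frac{1+O(\ell^2/\tau)}{q^2},\qquad \mathbb E_J\|b_J(a)\|^2=\mathbb E\frac1X=\frac{1+O(\ell^2/\tau)}q .$$
This proves the first part of (2). The second follows from $\sum_jm_ja_j^2=1$.

For a unit vector $e$ we have $\mathbb E_J\langle e,a_J\rangle^2\le q^2\langle e,a\rangle^2+q\ell^2/n$. Hence
$$\mathbb E_J\langle e,b_J(a)\rangle^2\le4\langle e,a\rangle^2+O(\ell^2/\tau).$$
Taking $e=v$ gives the first part of (3). The second follows from this bound, Cauchy–Schwarz and
$$Db(a)v=\operatorname{diag}(m_j)\,v-2\,\mathbb E_J\big[\langle v,b_J(a)\rangle\, b_J(a)\big].\qquad∎$$

The following variance bound is known; see [10] for its use with random bases.

**Lemma 3.** *Let $w_1,\dots,w_n$ be the rows of a Haar orthogonal matrix, $n\ge3$. If $f\in L^2(S^{n-1})$ has mean zero, then $\mathbb E\big(\sum_if(w_i)\big)^2\le2n\,\mathbb Ef(w_1)^2$.*

*Proof.* Given $w_1$, the vector $w_2$ is uniform on the equator orthogonal to $w_1$. Averaging over equators annihilates spherical harmonics of odd degree and multiplies those of degree $2k$ by
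$$(-1)^k\frac{1\cdot3\cdots(2k-1)}{(n-1)(n+1)\cdots(n+2k-3)};$$
see [11, Section 3.4]. Thus $|\mathbb Ef(w_1)f(w_2)|\le\mathbb Ef(w_1)^2/(n-1)$. ∎

**Lemma 4.** *Let $W$ be Haar orthogonal with rows $w_i^T$, and let $v$ be an independent uniform unit vector. Put $H(x)=x^3-3x/(n+2)$ and*
$$\Gamma=\sum_i\langle w_i,v\rangle\sum_jv_jH(W_{ij}).$$
*Then $n^{3/2}\Gamma$ converges in distribution to $\mathcal N(0,6)$.*

*Proof.* We have $n^{3/2}\Gamma=v^TZv$, where $Z_{jl}=n^{3/2}\sum_iW_{ij}H(W_{il})$.

We first consider $j,l\le4$. The rows of the first four columns of $\sqrt nW$ can be realized as $\Lambda^{1/2}g_i$, where the $g_i\in\mathbb R^4$ are independent standard normal vectors and $\Lambda=(n^{-1}\sum_ig_ig_i^T)^{-1}$. Here $\Lambda=I+O(n^{-1/2})$. This estimate and those below hold in every fixed $L^p$.

Let $\hat P(M)$ be the average over $i$ of $(Mg_i)_j\big((Mg_i)_l^3-3(Mg_i)_l\big)$, and let $P(M)$ be its expectation for deterministic $M$. Then
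$$Z_{jl}=\sqrt n\,\hat P(\Lambda^{1/2})+O(n^{-1/2}),\qquad P(\Lambda^{1/2})=3\Lambda_{jl}(\Lambda_{ll}-1).$$
The polynomial $\hat P-P$ has coefficients $O(n^{-1/2})$, so $\hat P(\Lambda^{1/2})=\hat P(I)+P(\Lambda^{1/2})+O(1/n)$. Therefore, up to $O(n^{-1/2})$,
$$Z_{jl}=\frac1{\sqrt n}\sum_ig_{ij}(g_{il}^3-3g_{il})\quad(j\ne l),\qquad Z_{ll}=\frac1{\sqrt n}\sum_i(g_{il}^4-6g_{il}^2+3).$$
The sixteen summands are orthogonal Hermite polynomials. Hence these entries converge jointly, with all moments, to independent centered normal variables, of variance $6$ off the diagonal.

Put $S=(Z+Z^T)/(2n)$. The law of $Z$ is invariant under simultaneous permutations of rows and columns. Expanding the traces therefore gives
$$\mathbb E(\operatorname{tr}S)^2\to0,\qquad\mathbb E(\operatorname{tr}S^2-3)^2\to0,\qquad\mathbb E\operatorname{tr}S^4\to0 .$$
Write $v=g/\|g\|$ with $g$ standard normal in $\mathbb R^n$, so that $v^TZv=(n/\|g\|^2)\,g^TSg$. Condition on $W$ and diagonalize $S$. Lyapunov's central limit theorem gives a centered normal limit of variance $2\cdot3$. ∎

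With $F(x)=Ax-d$, $\varphi=\frac12\|\cdot\|^2$ and strong convexity constant $\gamma=1$, the method of [1] is as follows.

> **Algorithm 1 (GDBNK).** Given $x_0$, $\delta>0$, $\theta\in(0,1]$ and $\tau$, repeat while $F(x_k)\neq0$:
> 1. Set $I_k=\{i:F_i(x_k)^2\ge\theta\max_jF_j(x_k)^2\}$.
> 2. Draw $J_k$ uniformly among the sets of $\tau$ columns.
> 3. Set $x_{k+1}=x_k-\delta\,\|F_{I_k}(x_k)\|^2\;b_{J_k}\big(A_{I_k,:}^TF_{I_k}(x_k)\big)$.

Except in Corollary 1, we take $\theta=1$ and resolve ties by keeping only the largest index. One step is then
$$z^+=z-\delta\,r\,b_J(a_i),\qquad r=\langle a_i,z\rangle,\qquad |r|=\|Az\|_\infty .$$
The matrix $I-\delta b_J(a_i)a_i^T$ has determinant $1-\delta$. So for nonsingular $A$ and $\delta\ne1$, ties arise only from a null set of initial points.

## 3. Convergence analysis

For $\mu\ne0$, define
$$\varrho=\frac\sigma\mu,\qquad L=\max_i\mathbb E_J\Big[\|b_J(a_i)\|^2+|\varrho|\langle v+h,b_J(a_i)\rangle^2\Big],\qquad\chi=2-2\varepsilon-\delta L .$$
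For an error $z$, write
$$s=\langle v,z\rangle,\qquad y=z-sv,\qquad t=\langle v+h,z\rangle=s+\langle h,y\rangle .$$

**Theorem 1.** *Let $1\le\tau\le n$. Suppose that Assumption 1 holds, $\det A\det B\ne0$ and $\chi>0$. Put $c=\delta\chi\sigma|\mu|/(2n)$.*

*(i) If $\det A\det B>0$, then for every $z_0$,*
$$\mathbb E\|z_k\|^2\le6\max(\varrho,\varrho^{-1})\,(1-c)^k\|z_0\|^2 .$$
*If in addition $16n\sigma\mu\|u\|_\infty^2\le\chi^2\nu^2$, then for $z_0=v$,*
$$\mathbb E\|z_k\|^2\ge0.9\,\big(1-8\delta\sigma\mu\|u\|_\infty^2/\chi\big)^k .$$

*(ii) If $\det A\det B<0$, then*
$$\mathbb E\|z_k\|^2\ge0.9\,\big(t_0^2-\|y_0\|^2/|\varrho|\big)(1+c)^k .$$
*In particular, the mean-square error grows exponentially on an open cone of initial errors.*

Thus $\sigma\mu$ takes the place of the usual $\sigma^2$. The proof uses a possibly indefinite quadratic form, in the spirit of Lyapunov inertia theorems [12].

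*Proof.* Since $Az=Ay+\sigma su$ is an orthogonal sum,
$$nr^2\ge\nu^2\|y\|^2+\sigma^2s^2. \tag{4}$$
We have
$$\langle b(a_i),y\rangle=r-\sigma u_it+\big[\sigma u_i\langle h,y\rangle+(Ey)_i\big].$$
By (4), the bracket has modulus at most $(\sigma+\beta)\|y\|\le\varepsilon|r|$. Also $\langle b(a_i),v+h\rangle=\mu u_i$. Expanding the squares gives
$$\mathbb E_J\|y^+\|^2\le\|y\|^2+2\delta\sigma ru_it-\delta(2-2\varepsilon)r^2+\delta^2r^2\,\mathbb E_J\|b_J(a_i)\|^2, \tag{5}$$
$$\varrho\,\mathbb E_J(t^+)^2=\varrho t^2-2\delta\sigma ru_it+\delta^2r^2\varrho\,\mathbb E_J\langle v+h,b_J(a_i)\rangle^2. \tag{6}$$
The terms containing $ru_it$ cancel, whichever row was selected. Hence $Q(z)=\|y\|^2+\varrho t^2$ satisfies
$$\mathbb E_JQ(z^+)\le Q(z)-\delta\chi r^2. \tag{7}$$
By (1) and (4),
$$\sigma|\mu|\,|Q(z)|\le\sigma|\mu|\|y\|^2+2\sigma^2s^2+\tfrac29\sigma^2\|y\|^2\le2nr^2 .$$
Therefore $\mathbb E_JQ(z^+)\le Q(z)-c|Q(z)|$. By Lemma 1, $\varrho$ has the sign of $\det A\det B$.

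If $\varrho<0$, we get $\mathbb E[-Q(z_k)]\ge(1+c)^k(-Q(z_0))$. Since $-Q(z)\le|\varrho|t^2$ and $t^2\le\frac{10}9\|z\|^2$, this proves (ii).

If $\varrho>0$, we get $\mathbb EQ(z_k)\le(1-c)^kQ(z_0)$. The upper bound in (i) follows from
$$\|z\|^2\le2\max(1,\varrho^{-1})\,Q(z),\qquad Q(z)\le3\max(1,\varrho)\,\|z\|^2 .$$

For the lower bound, put $Q'=\varrho t^2-\|y\|^2$ and $c'=8\delta\sigma\mu\|u\|_\infty^2/\chi$. Subtracting (5) from (6), and then using Young's inequality and (4), gives
$$\begin{aligned}\mathbb E_JQ'(z^+)&\ge Q'(z)+\delta\chi r^2-4\delta\sigma\|u\|_\infty|rt|\\&\ge Q'(z)+\tfrac12\delta\chi r^2-c'\varrho t^2\\&\ge(1-c')Q'(z)+\Big(\frac{\delta\chi\nu^2}{2n}-c'\Big)\|y\|^2 .\end{aligned}$$
The additional hypothesis makes the last term nonnegative. Applying (4) and (5) to a nonzero vector with $t=0$ shows that $\delta\chi\nu^2/n\le1$, so $c'\le1/2$. Iterating from $Q'(v)=\varrho$ and using $Q'(z)\le\frac{10}9\varrho\|z\|^2$ finishes the proof. ∎

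**Theorem 2.** *Let $1\le\tau<n$, and let $A_0$ have rank $n-1$. Suppose that $A_0$ satisfies Assumption 1 with $\varepsilon<1/4$, that its matrix $B$ is nonsingular, and that the support of each row meets the support of $v$. Choose the sign of $u$ so that $\mu>0$. Fix $0<\delta<2\tau/n$ such that $\chi>0$ for $A_0$, and put*
$$A_\pm=A_0\pm\sigma uv^T .$$
*There are $c,C>0$ such that the following hold for all sufficiently small $\sigma>0$.*

*(a) On $A_+$, $\mathbb E\|z_k\|^2\le C\sigma^{-1}(1-c\sigma)^k\|z_0\|^2$ for all $z_0$, and $\mathbb E\|z_k\|^2\ge0.9(1-C\sigma)^k$ for $z_0=v$.*

*(b) With all $n$ columns and $z_0=v$, $\|z_k\|^2\ge0.9(1-C\sigma^2)^k$ on both matrices.*

*(c) On $A_-$, if $\delta\ne1$, then for every $z_0\ne0$,*
$$\liminf_{k\to\infty}k^{-1}\log\|z_k\|\ge c\sigma\qquad\text{almost surely.}$$

Since $\kappa\asymp1/\sigma$, halving the mean-square error on $A_+$ takes $O(\kappa\log\kappa)$ iterations with column sampling, and $\Omega(\kappa^2)$ in the worst case without it.

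*Proof.* Let $\mu_0>0$ be the value of $\mu$ at $A_0$. The left singular vector of $A_\pm$ is $\pm u$, so $\mu\to\pm\mu_0$ as $\sigma\to0$. By continuity, Assumption 1 holds and $\chi$ stays bounded away from zero. Theorem 1(i) gives (a).

With all columns, $B=DA$ where $D=\operatorname{diag}(\|a_i\|^{-2})$. The new $\beta$ is no larger than the old one, because $a_i/\|a_i\|^2$ is the projection of $b(a_i)$ onto $a_i$. Lemma 1 and its determinant formula give $h=O(\sigma)$ and $\mu\asymp\sigma$, with $\mu>0$. Finally $L\to\max_i\|a_i\|^{-2}$, which is at most the old limit. Theorem 1(i) gives (b).

We now prove (c). Constants denoted by $c,C$ do not depend on $\sigma$. Put $K=1/|\varrho|\asymp1/\sigma$ and $f=\|y\|^2/t^2\in[0,\infty]$. For a small constant $\eta$, chosen in Step 1, let
$$\Psi(z)=\log(t^2+\|y\|^2)-K\min(f,\eta).$$
We have $|r|\asymp\|y\|+\sigma|t|$ and $\|z^+-z\|\le C|r|$. Since $\delta\ne1$, one step changes $\log(t^2+\|y\|^2)$ by at most a constant.

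*Step 1: drift when $f\le\eta$.* Put $\zeta=|r/t|$. Then $c\sigma\le\zeta\le C(\sqrt\eta+\sigma)$, with constants independent of $\eta$. Since $t^+/t=1+O(\zeta)$ and $\|y^+\|=O(|r|)$,
$$f^+-f=\frac{\|y^+\|^2-\|y\|^2}{t^2}+O(\zeta^3)=O(\zeta^2).$$
Use $\log(t^2+\|y\|^2)=\log t^2+\log(1+f)$ and $t^2-K\|y\|^2=-KQ(z)$. This gives
$$\Psi(z^+)-\Psi(z)\ge-K\,\frac{Q(z^+)-Q(z)}{t^2}-C\zeta^2-CK\zeta^3 .$$
Fix $\eta$ small enough. By (7), for small $\sigma$ the expected increment is at least $\frac12K\delta\chi\zeta^2\ge c\sigma$.

*Step 2: reaching $f\le\eta/2$.* We claim that there is $T$, independent of small $\sigma$, such that from every $z_0\ne0$ some sequence of $T$ column sets leads to $f\le\eta/2$.

To find one, sample $J$ with probability proportional to $\|(a_i)_J\|^2$. This is the classical device for removing the bias of a ratio estimator [13], used with one column in [4]. Its expectation $\tilde{\mathbb E}$ satisfies
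$$\tilde{\mathbb E}\,b_J(a_i)=\frac{a_i}{\|a_i\|^2},\qquad\tilde{\mathbb E}\|b_J(a_i)\|^2=\frac n{\tau\|a_i\|^2}.$$
Normalize $\|z_0\|=1$. By (4) and $\delta<2\tau/n$, there is $c_1\in(0,1)$ such that, during the first $T$ steps,
$$\tilde{\mathbb E}[s^+\mid z]=s+O_T(\sigma),\qquad\tilde{\mathbb E}\big[\|y^+\|^2\mid z\big]\le(1-c_1)\|y\|^2+O_T(\sigma). \tag{8}$$

At $\sigma=0$, the variable $\langle v,b_J(a_i)\rangle$ has $\tilde{\mathbb E}$-mean zero. It is not identically zero. Otherwise, since $1\le\tau<n$, all products $a_{ij}v_j$ would be equal and hence zero, contrary to the support hypothesis. So for small $\sigma$ it takes two values a fixed distance apart, each with probability bounded below. Consequently
$$\tilde{\mathbb E}|s_1|\ge\max\big(c|r_0|,\,|s_0|-C\sigma\big)\ge c_2>0 .$$

By (8) and Jensen's inequality,
$$\tilde{\mathbb E}|s_T|\ge c_2-O_T(\sigma),\qquad\tilde{\mathbb E}\|y_T\|^2\le(1-c_1)^T+O_T(\sigma).$$
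Choose $T$ large and then $\sigma$ small. Then $|s_T|-(1+\sqrt{2/\eta})\|y_T\|$ has positive expectation, so it is positive on some path. On that path $f_T\le\eta/2$, which proves the claim.

*Step 3: growth.* Under uniform sampling, this path has probability $p=\binom n\tau^{-T}$. From a point with $f>\eta$, the expected increment of $\Psi$ over $T$ steps is therefore at least $Kp\eta/2-CT$. This exceeds $1$ for small $\sigma$.

Divide the iteration into stages, of one step when $f\le\eta$ and of $T$ steps otherwise. For fixed $\sigma$, the increments of $\Psi$ over stages are bounded and have conditional mean at least $c\sigma$. The strong law for bounded martingale differences shows that $\Psi$ grows at least at this rate per stage. Each stage has at most $T$ steps and $\Psi-\log\|z\|^2$ is bounded, so (c) follows. ∎

**Corollary 1.** *In the setting of Theorem 2, fix $\theta\in(0,1]$. Form a larger system by listing equation $i$ exactly $N^i$ times, and once more multiplied by $\theta^{-1/2}$. For a sufficiently large $N$ independent of $\sigma$, conclusions (a)–(c) hold for Algorithm 1 on the enlarged systems, with this $\theta$ and with no tie-breaking. Their condition numbers are of order $1/\sigma$.*

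*Proof.* Let $i$ be the largest index of a maximal residual $r$ of the original system. The block threshold in the enlarged system is exactly $r^2$. Hence the vector to which $b_J$ is applied in Algorithm 1 is $N^ir(a_i+A^Te)$ with $\|e\|=O(1/N)$, and $\|F_I\|^2=N^ir^2(1+O(1/N))$. The step therefore differs from $-\delta rb_J(a_i)$ by $O(|r|/N)$.

For $\tau<n$ we have $\|y\|+|\varrho t|=O(|r|)$, so (5) and (6) acquire errors $O(r^2/N)$. For $\tau=n$, the difference has the form $A^Te'$ with $\|e'\|=O(|r|/N)$. Since then $A(v+h)=O(\sigma)$, it changes $t$ by $O(\sigma|r|/N)$, and the errors are again $O(r^2/N)$. In both cases they are absorbed by replacing $\chi$ with $\chi/2$.

The pathwise bounds used for (c) persist for large $N$. The errors in Step 2 become $O_T(\sigma+1/N)$, so it suffices to choose $N$ after $T$. The row weights are fixed, which gives the claim on condition numbers. ∎

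We now determine how often each alternative occurs.

**Theorem 3.** *Let $A=U\operatorname{diag}(1,\dots,1,1/\kappa)V^T$, with $U,V$ independent Haar orthogonal matrices. Fix $\alpha\in(0,1/2)$ and let $n\to\infty$ with*
$$n^{1/2+\alpha}\le\tau<n,\qquad\kappa/\sqrt n\to\infty,\qquad0<\delta\le(2-\alpha)\tau/n .$$
*Put*
$$\kappa_*=\frac{n^{3/2}\,\tau}{\sqrt6\,(n-\tau)} .$$
*With probability tending to one, the hypotheses of Theorem 1 hold, including the additional inequality in (i), with $\chi\ge\alpha/2$ and $\|u\|_\infty\le\ell/\sqrt n$. Moreover,*
$$\mu=\frac{1+o_P(1)}\kappa+\frac{\xi_n}{\kappa_*}, \tag{9}$$
*where $\xi_n$ converges in distribution to $\mathcal N(0,1)$. Consequently*
$$\mathbb P_A\big(\mathbb E\|z_k\|^2\to0\text{ for every }z_0\big)=\Phi(\kappa_*/\kappa)+o(1).$$
*With probability $1-\Phi(\kappa_*/\kappa)+o(1)$, the mean-square error grows exponentially on an open cone of initial errors.*

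*Proof.* Write $\sigma=1/\kappa$ and $A=W(I-(1-\sigma)vv^T)$, where $W=UV^T$ is Haar and independent of $v$. Then $\nu=1$, $u_i=\langle w_i,v\rangle$ and
$$a_i=a_i^0+\sigma u_iv,\qquad a_i^0=w_i-u_iv .$$
With probability tending to one, $\|v\|_\infty\le\ell/\sqrt n$. In Steps 1 and 2 we condition on such a $v$, and all estimates are uniform in it.

*Step 1: reduction to $\sigma=0$.* For a unit vector $w$, put $p=\langle w,v\rangle$ and $a^0=w-pv$. Let $G$ be the set of $w$ such that $|p|\le\ell/\sqrt n$ and every point of the segment from $w$ to $w-2pv$ satisfies the hypotheses on $a$ in Lemma 2. This set is invariant under the reflection $w\mapsto w-2pv$.

The complement of $G$ has measure smaller than any negative power of $n$. Indeed, spherical tail bounds give $|p|,\|w\|_\infty\le\ell/(2\sqrt n)$ outside such a set, and entries then move by at most $2\ell^2/n$ along the segment. Write $w=g/\|g\|$ with $g$ standard normal. When $\|g\|\le2\sqrt n$, an entry can fall below $1/n$ in modulus only if $|g_j|\le6\ell^2/\sqrt n$. The number of such $j$ is binomial with mean $O(\ell^2\sqrt n)=o(\tau)$, and Chernoff's bound applies.

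Thus all $w_i$ lie in $G$ with probability tending to one. On that event, (2) gives $\beta=O(\ell^2/\tau)$, so $\varepsilon\to0$. Let $E^0$ have rows $\mathbf 1_G(w_i)\,(b(a_i^0)-a_i^0)^T$. On the same event, integrating (3) from $a_i^0$ to $a_i$ gives
$$\|E-E^0\|_F=o(\sigma). \tag{10}$$

The reflection fixes $a^0$ and changes the sign of $p$. Hence the vector-valued function $p\,\mathbf 1_G(w)(b(a^0)-a^0)$ has mean zero. Applying Lemma 3 to each coordinate gives
$$\|(E^0)^Tu\|=O_P(\ell^2/\tau). \tag{11}$$

*Step 2: the leading term.* For $w\in G$, equation (2) and $\langle a^0,v\rangle=0$ yield
$$\langle b(a^0),v\rangle=\sum_jv_ja_j^0(m_j-m_1)=-\omega\sum_jv_j(a_j^0)^3+O\Big(\frac{\omega\ell^4}{n\tau}\Big).$$
Substituting $a_j^0=w_j-pv_j$ gives
$$\sum_jv_j(a_j^0)^3=\sum_jv_jH(w_j)-3p\Big(\sum_jv_j^2w_j^2-\frac1{n+2}\Big)+O(\ell^4/n^2).$$
Here $w_j$ denotes a coordinate of $w$. The variables $w_j^2$ are negatively correlated and $\sum_jv_j^4\le\ell^2/n$, so the expression in parentheses has $L^2$ norm $O(\ell n^{-3/2})$. Therefore
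$$\Big\|\mathbf 1_G\,\langle b(a^0),v\rangle+\omega\sum_jv_jH(w_j)\Big\|_{L^2}=O\Big(\frac{\omega\ell^4}{n\tau}\Big). \tag{12}$$

The variables $H(w_j)$ are centered and uncorrelated, with second moments $O(n^{-3})$. So (12) implies
$$\|E^0v\|=O_P(\omega/n). \tag{13}$$

Now multiply the function in (12) by $p$. The product has $L^2$ norm $O(\omega\ell^5n^{-3/2}/\tau)=o(\omega n^{-2})$. It has mean zero: the first term does by reflection, and the second because $\mathbb E\,w_jH(w_l)=0$ for all $j,l$. Lemma 3 gives
$$u^TE^0v=-\omega\Gamma+o_P(\omega n^{-3/2}). \tag{14}$$

*Step 3: conclusion.* By (1), (10), (11) and (13),
$$|u^TEh|\le2\|E^Tu\|\,\|Ev\|=o_P(\omega n^{-3/2})+o_P(\sigma).$$
Insert this, (10) and (14) into $\mu=\sigma+u^TEv+u^TEh$. Since $1/\kappa_*=\sqrt6\,\omega n^{-3/2}$, Lemma 4 gives (9).

Along any subsequence on which $\kappa_*/\kappa\to\lambda\in[0,\infty]$, equation (9) shows that
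$$\mathbb P(\mu>0)\to\Phi(\lambda),\qquad\mathbb P(\mu=0)\to0,\qquad\varrho=O_P(1).$$
Lemma 2 then gives $L=(1+o_P(1))\,n/\tau$, so $\chi\ge\alpha/2$ with probability tending to one. Finally, $n\sigma|\mu|\|u\|_\infty^2\le\sigma\ell^2\to0$. Theorem 1 gives the remaining assertions. ∎

The same estimates at $\sigma=0$ show that $A_0=W(I-vv^T)$ satisfies the hypotheses of Theorem 2 with probability tending to one. The pairs in that theorem are thus typical in this ensemble.

## 4. Examples

**Example 1 (the range of $\tau$).** Under the hypotheses of Theorem 3, the probability of convergence tends to one if and only if
$$\frac{n-\tau}{\tau}=o\Big(\frac{n^{3/2}}\kappa\Big).$$
If $\kappa\gg n^{5/2}$, the probability tends to $1/2$ even for $\tau=n-1$.

Now take $\delta=\tau/n$ and $\kappa\gg\kappa_*$. On the convergent half, Theorem 1 and (9) give a worst-case mean-square rate of order $\tau/(n^2\kappa\kappa_*)$ in probability, up to a factor $\log^2n$. With all columns and $\delta=1$, we have $B=DA$ with $D=I+o(1)$, so (1) gives $\mu=(1+o(1))/\kappa$. The rate is then $O(\log^2n/(n\kappa^2))$.

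For $n=500$ and $\tau=450$, we have $\kappa_*\approx4.1\times10^4$. The limiting formula gives the following values, which are not simulations.

| $\kappa$ | $10^4$ | $10^5$ | $10^6$ |
|---|---|---|---|
| Probability of divergence, $1-\Phi(\kappa_*/\kappa)$ | $2\times10^{-5}$ | $0.34$ | $0.48$ |

**Example 2 (three unknowns).** The mean-square dichotomy can be checked by hand in a case outside Assumption 1. Let $n=3$, $\tau=2$, $v=(1,1,1)^T/\sqrt3$ and
$$A=I-(1-\sigma)vv^T,$$
where $\sigma\ne0$ is small and may have either sign. By symmetry, $B=\vartheta(I-vv^T)+\mu vv^T$ for some $\vartheta,\mu$. At $\sigma=0$ the three vectors $b_J(a_1)$ are
$$\big(\tfrac65,-\tfrac35,0\big),\qquad\big(\tfrac65,0,-\tfrac35\big),\qquad\big(0,-\tfrac32,-\tfrac32\big).$$
Hence $\vartheta\to3/2$ and $\mu\to-3/5$ as $\sigma\to0$. The form $Q=\|y\|^2/\vartheta+(\sigma/\mu)s^2$ satisfies the exact identity
$$\mathbb E_JQ(z^+)=Q(z)-\delta(2-\delta L_\sigma)r^2,\qquad L_\sigma=\mathbb E_JQ(b_J(a_1))\to\tfrac{27}{25}.$$
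Also $3r^2\ge\|y\|^2+\sigma^2s^2\ge c|\sigma||Q(z)|$.

For $\sigma<0$ the form is positive definite. Each fixed $\delta<50/27$, including the value $1.2$ used in [1], gives a contraction factor $1-\Omega(|\sigma|)$ as $\sigma\to0$.

For $\sigma>0$ the matrix is symmetric positive definite and strictly diagonally dominant, but $Q$ is indefinite. If $\delta L_\sigma\le2$, then $\mathbb EQ(z_k)$ is nonincreasing and cannot tend to zero from $Q(z_0)<0$. If $\delta L_\sigma\ge2$, it is nondecreasing and cannot tend to zero from $Q(z_0)>0$. So no step size gives mean-square convergence from all initial points.

## 5. Conclusions

For the square, nearly singular Euclidean problems studied here, the rate in [1] can be improved from order $\kappa^{-2}$ to order $\kappa^{-1}$ on one side of the singular matrices, and no further at the fixed step sizes of Theorem 2. On the other side, no global convergence theorem holds at those step sizes. Theorem 3 gives the probability of each case and the admissible range of $\tau$ in the random model. Corresponding probability laws for $\theta<1$, for tall systems, for several small singular values and for objectives with an $\ell_1$ term remain open.
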